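\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda^{\min}}
\newcommand{\lmax}{\lambda^{\max}}
\newcommand{\xmin}{x^{\min}}
\newcommand{\xmax}{x^{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Diffusion Limits for Overflow Networks with Shifting Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The traffic equation of a queueing network with overflows can have a continuum of solutions, and it then fails to say which nodes are the bottlenecks. We determine how the stochastic network behaves, with or without uniqueness, when all buffers are finite and grow in proportion. We assume single servers, routing and overflow matrices that each have spectral radius below one, i.i.d.\ interarrival and service times with finite variances, and nondeterministic service. The scaled queue lengths converge to a diffusion on a complex of boxes, possibly of different dimensions, which is encoded by a partial order on the nodes. When the diffusion changes box, the bottlenecks shift and the flows jump to another solution of the traffic equation. The long-run arrival rates converge to a mixture of solutions, which need not be a solution itself. If the order is total and the rates are held fixed, the weights of the mixture are proportional to the buffer sizes.\\
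\\
\textbf{\footnotesize Keywords: } Overflow $\bullet$ traffic equation $\bullet$ heavy traffic $\bullet$ Skorokhod problem $\bullet$ cube complex
\end{abstract}

\section{Introduction}

A queueing network is usually analysed in two steps. A traffic equation first gives the rate at which jobs reach each node. This singles out the \emph{bottlenecks}, by which we mean the nodes whose arrival rate equals their capacity. A diffusion limit then describes the queues at those nodes.

For single-class networks with infinite buffers, both steps are well understood. Reiman \cite{Reiman} obtained the reflected Brownian motion of \cite{HR} as the limit when all nodes are bottlenecks. Goodman and Massey \cite{GM} treated the traffic equation in the presence of overloaded nodes. Chen and Mandelbaum \cite{CM} proved the diffusion limit for an arbitrary mix of underloaded, critical and overloaded nodes. Gamarnik and Zeevi \cite{GZ} showed that Reiman's limit also describes the steady state.

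For finite buffers with overflows, the first step was taken by Fleuren, Jansen, Lefeber and Nazarathy \cite{FJLN}. In their model, node $i$ has exogenous arrival rate $\alpha_i$ and capacity $\mu_i$. Served jobs move according to a substochastic matrix $P$, and jobs that meet a full buffer move according to a second substochastic matrix $Q$. This leads to the \emph{overflow traffic equation}
\begin{equation}\label{eq:traffic}
\lambda=\alpha+(\lambda\wedge\mu)P+(\lambda-\mu)^+Q .
\end{equation}
They proved uniqueness under a spectral condition on matrices that mix rows of $P$ and $Q$, and they gave an algorithm for the solution. The asymptotic analysis of the underlying stochastic network was left open. They also found a three-node network in which \eqref{eq:traffic} has a whole segment of solutions, although $P$ and $Q$ both have spectral radius below one. Different solutions have different bottlenecks, so for such a network the two-step analysis cannot even begin. Which solution does the network follow?

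We show that it keeps switching between several of them. With buffers of order $r$, the network reaches a fluid equilibrium on the time scale $r$. On the time scale $r^2$ it diffuses through the set $E$ of all equilibria. This set is a union of boxes that are glued along faces. Inside one box, the flows solve \eqref{eq:traffic} and only the bottleneck queues fluctuate. When certain bottleneck buffers are full at the same time, their overflow starts to circulate and other nodes become the bottlenecks. The number of bottlenecks, and hence the dimension of the diffusion, can change at that moment.

The closest limit theorems are those of Bardhan \cite{Bardhan}, for networks with losses or manufacturing blocking, and of Dai and Dai \cite{DD}, for feedforward networks with deterministic routing and blocking. They concern approximately balanced networks, and the limit is a reflected Brownian motion in a single box. Three further difficulties arise here. First, the reflection matrices at the corners may be singular, so the contraction argument of \cite{HR} fails. (Bass and Burdzy \cite{BB} proved pathwise uniqueness in this borderline case for Brownian input and completely-$\mathcal S$ matrices on an orthant.) Second, a diverging drift forces the process onto $E$. This resembles the setting of Katzenberger \cite{Katz}, but $E$ need be neither a manifold nor convex. Third, the routing noise depends on the flows, so its covariance can be a discontinuous function of the state.

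We assume that $P$ and $Q$ each have spectral radius below one, and we impose no other restriction on the topology or the loads. All buffers are finite and of order $r$. Interarrival and service times are i.i.d.\ with finite variances, and the service variances are positive. The contributions are as follows.
\begin{itemize}
\item[(i)] We identify $E$ as the cube complex of a partial order on the nodes, and we construct a continuous reflection map onto it (Theorem~\ref{th:map}).
\item[(ii)] We prove that the scaled queue lengths converge to a pathwise unique diffusion on $E$, jointly with the flows (Theorem~\ref{th:limit}).
\item[(iii)] We prove that this diffusion also governs the long run. The arrival rates converge to a mixture of solutions of \eqref{eq:traffic} in which both the least and the greatest solution have positive weight (Theorem~\ref{th:longrun}). The mixture is explicit when the order is total (Theorem~\ref{th:chain}), and it can violate \eqref{eq:traffic}.
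\end{itemize}

Several ideas are borrowed. Our definition of reflection adapts the extended Skorokhod problem of Ramanan \cite{Ramanan}. We obtain state space collapse from fluid limits over short windows, as Bramson \cite{Bramson} does. Induction over faces is familiar from oscillation inequalities \cite{BEK}, and the link between monotonicity, conservation and $\ell^1$ contraction is classical \cite{CT}. The main tool that we add is Lemma~\ref{lem:sep}. It attaches to any two states a vector that separates their reflection cones and also annihilates the difference of their routing noises.

Section~\ref{sec:results} describes the model and states the theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:examples} treats three examples, and Section~\ref{sec:conc} concludes. Estimates for the stochastic networks are collected in the appendix.

\subsection*{Notation}

The set of nodes is $N=\{1,\dots,n\}$. Vectors are rows, except for the columns $g$ and $h$, and $e_i$ is the $i$th unit vector. Inequalities, $\wedge$, $\vee$ and the parts $x^{\pm}$ are taken entrywise. We write $|x|=\sum_i|x_i|$, and all distances refer to this norm. The spectral radius of $P$ is $\sigma(P)$. For $A\subset N$, the matrix $P_A$ keeps the rows of $P$ in $A$ and has zeros elsewhere. Paths are right-continuous with left limits, and they converge if they do so uniformly on bounded intervals. Convergence in distribution is denoted by $\Rightarrow$.

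\section{Model and main results}\label{sec:results}

Fix a network $(\alpha,\mu,P,Q)$ with $\alpha\ge0$ and $\mu>0$, and fix a vector $b>0$ of relative buffer sizes. Put $G=\prod_i[0,b_i]$.

\begin{condition}\label{c:open}
The matrices $P$ and $Q$ are substochastic, $\sigma(P)<1$ and $\sigma(Q)<1$.
\end{condition}

The first inequality says that the network is open. The second ensures that an overflowing job eventually finds room or leaves. The mixed matrices $P_A+Q_{N\setminus A}$ may have spectral radius one.

\subsection*{The stochastic networks}

We consider networks indexed by an integer $r\to\infty$. Node $i$ has one non-idling server, serves in order of arrival, and holds at most $\lfloor rb_i\rfloor$ jobs. A job that completes service at $i$ frees its place and moves to $j$ with probability $p_{ij}$. A job that finds $i$ full moves at once to $j$ with probability $q_{ij}$, and it may overflow again there. With the remaining probabilities, jobs leave. Simultaneous events are handled one by one in a fixed order. Exogenous arrivals occur only at nodes with $\alpha_i>0$, and we put $\alpha_i^r=0$ at the other nodes.

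\begin{condition}\label{c:prim}
The interarrival and service times at node $i$ are $\xi_{i,k}/\alpha_i^r$ and $\eta_{i,k}/\mu_i^r$, $k\ge1$. The sequences $(\xi_{i,k})_k$ and $(\eta_{i,k})_k$ are i.i.d.\ and strictly positive, with mean one and variances $v_i^A\in[0,\infty)$ and $v_i^S\in(0,\infty)$. These sequences, the routing and overflow decisions, and the initial state are mutually independent. The residual interarrival and service times at time zero are positive and tight in $r$. Finally, $r(\alpha^r-\alpha)\to\hat\alpha$ and $r(\mu^r-\mu)\to\hat\mu$ for some $\hat\alpha,\hat\mu\in\R^n$.
\end{condition}

Put
\[
\theta=\alpha-\mu(I-P),\qquad \beta=\hat\alpha-\hat\mu(I-P).
\]
If the rates do not depend on $r$, then $\beta=0$. Let $X_i^r(t)$ be the number of jobs at node $i$. Let $\Lambda_i^r(t)$ count all arrivals at $i$ up to time $t$, admitted or not, and let $U_i^r(t)$ count those that overflow. We study
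\[
Z^r(t)=\frac{X^r(r^2t)}{r},\qquad
\bar\Lambda^r(t)=\frac{\Lambda^r(r^2t)}{r^2},\qquad
\bar U^r(t)=\frac{U^r(r^2t)}{r^2}.
\]

\subsection*{Equilibria and reflection}

Let $\cL$ be the set of solutions of \eqref{eq:traffic}. In a fluid equilibrium, underloaded nodes are empty and overloaded nodes are full. We therefore define, for $x\in G$,
\[
\cL(x)=\{\lambda\in\cL:\ x_i=0\text{ if }\lambda_i<\mu_i,\ \ x_i=b_i\text{ if }\lambda_i>\mu_i\},
\]
and we let $E=\{x\in G:\cL(x)\neq\emptyset\}$.

By Lemma~\ref{lem:lattice} below, $\cL$ is nonempty, compact, and closed under $\wedge$ and $\vee$. It thus has a least element $\lmin$ and a greatest element $\lmax$. We split the nodes into
\[
N_0=\{i:\lmax_i<\mu_i\},\qquad N_1=\{i:\lmin_i>\mu_i\},\qquad H=N\setminus(N_0\cup N_1).
\]
The nodes in $H$ are the potential bottlenecks. For $i\in H$, let $\lambda^{(i)}$ be the least solution with $\lambda_i\ge\mu_i$. For $i,j\in H$, write
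\[
j\prec i\quad\text{if}\quad\lambda^{(i)}_j>\mu_j .
\]
In words, $i$ can be saturated only while $j$ overflows.

Idleness at node $i$ pushes the state in the direction $e_i(I-P)$, and overflow pushes it in the direction $-e_i(I-Q)$. Let $d(x)$ be the convex cone generated by the vectors $e_i(I-P)$ with $x_i=0$ and the vectors $-e_i(I-Q)$ with $x_i=b_i$. For a continuous path $z$, let $d(z;s,t)$ be the convex cone generated by all $d(z(\tau))$ with $\tau\in[s,t]$.

\begin{definition}\label{def:refl}
Let $w$ be a continuous path in $\R^n$ with $w(0)\in E$. A continuous path $z$ in $E$ is a \emph{reflection} of $w$ if $z(0)=w(0)$ and
\[
(z-w)(t)-(z-w)(s)\in\R\theta+d(z;s,t)\qquad\text{for all }s<t .
\]
\end{definition}

The line $\R\theta$ is what remains of the diverging drift. We do not require $z-w$ to have finite variation.

\begin{theorem}\label{th:map}
Assume Condition~\ref{c:open}.
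\begin{itemize}
\item[(a)] The relation $\prec$ is a strict partial order on $H$. A point $x\in G$ lies in $E$ if and only if $x=0$ on $N_0$, $x=b$ on $N_1$, and
\begin{equation}\label{eq:order}
x_j=b_j\quad\text{whenever } j\prec i\text{ and }x_i>0 .
\end{equation}
For $x\in E$, the least element of $\cL(x)$ is
\[
\ell(x)=\lmin\vee\bigvee_{i\in H:\,x_i>0}\lambda^{(i)} .
\]
\item[(b)] Every continuous $w$ with $w(0)\in E$ has exactly one reflection $\Gamma(w)$. The map $\Gamma$ is continuous and nonanticipating.
\end{itemize}
\end{theorem}

Thus a buffer starts to fill only when all its predecessors are full. Up to scaling, \eqref{eq:order} defines the standard cube complex of a partial order \cite{AOS}, which has one maximal box for each maximal antichain. If \eqref{eq:traffic} has a unique solution, then no two nodes are comparable and $E$ is a single box.

\subsection*{The diffusion limit}

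Let $B$, $B_i^P$ and $B_i^Q$, $i\in N$, be independent driftless Brownian motions in $\R^n$, started at zero. The covariance matrix of $B$ is the positive definite matrix
\[
\Sigma=\diag(\alpha_iv_i^A)+(I-P)^\top\diag(\mu_iv_i^S)(I-P).
\]
That of $B_i^P$ is $\Sigma_i^P=\diag(e_iP)-(e_iP)^\top(e_iP)$, and that of $B_i^Q$ is the analogous matrix $\Sigma_i^Q$. The limit process is defined by
\begin{equation}\label{eq:sde}
\begin{aligned}
Z&=\Gamma(W),\\
W(t)&=Z(0)+\beta t+B(t)+\sum_i\int_0^t\sqrt{\ell_i(Z)\wedge\mu_i}\,dB_i^P
+\sum_i\int_0^t\sqrt{(\ell_i(Z)-\mu_i)^+}\,dB_i^Q .
\end{aligned}
\end{equation}

\begin{theorem}\label{th:limit}
Assume Conditions~\ref{c:open} and~\ref{c:prim}.
\begin{itemize}
\item[(a)] For every initial law on $E$, equation \eqref{eq:sde} has a pathwise unique strong solution. If $Z$ and $Z'$ are solutions driven by the same Brownian motions, then $|(Z(t)-Z'(t))^+|$ is almost surely nonincreasing in $t$.
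\item[(b)] For any initial queue lengths and any $t>0$, we have $\dist(Z^r(t),E)\to0$ in probability.
\item[(c)] If $Z^r(0)\Rightarrow Z(0)\in E$, then
\[
(Z^r,\bar\Lambda^r,\bar U^r)\Rightarrow
\Big(Z,\ \int_0^\cdot\ell(Z(s))\,ds,\ \int_0^\cdot(\ell(Z(s))-\mu)^+ds\Big).
\]
\end{itemize}
\end{theorem}

So the limiting arrival rates solve \eqref{eq:traffic} at almost every time, and the diffusion determines which solution is in force.

\subsection*{The long run}

The next result allows time to tend to infinity before the buffers do.

\begin{theorem}\label{th:longrun}
Assume Conditions~\ref{c:open} and~\ref{c:prim}.
\begin{itemize}
\item[(a)] The process $Z$ is a Feller process with a unique stationary law $\pi$, whose support is all of $E$. Both $\pi(\ell=\lmin)$ and $\pi(\ell=\lmax)$ are positive.
\item[(b)] For any initial queue lengths and any times $t_r\to\infty$, we have $Z^r(t_r)\Rightarrow\pi$. Moreover, with $\lambda^\infty=\int\ell\,d\pi$ and $u^\infty=\int(\ell-\mu)^+d\pi$,
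\[
\lim_{r\to\infty}\limsup_{t\to\infty}
\left(\Big|\frac{\Ex\Lambda^r(t)}{t}-\lambda^\infty\Big|+\Big|\frac{\Ex U^r(t)}{t}-u^\infty\Big|\right)=0 .
\]
\end{itemize}
\end{theorem}

If \eqref{eq:traffic} has a unique solution, then $\lambda^\infty$ is that solution. Otherwise $\lambda^\infty$ is neither $\lmin$ nor $\lmax$. We can compute it when the bottlenecks take turns one at a time.

\begin{theorem}\label{th:chain}
Assume Conditions~\ref{c:open} and~\ref{c:prim}, and suppose that $H$ is nonempty and totally ordered by $\prec$. Let $g\in[0,1]^n$ satisfy $g=1$ on $H$, $g=Pg$ on $N_0$, and $g=Qg$ on $N_1$. Then $\sum_{i\in H}Z_i$ is a Brownian motion with drift $\beta g$ and variance
\[
g^\top\Big(\Sigma+\sum_i(\lmin_i\wedge\mu_i)\Sigma_i^P+\sum_i(\lmin_i-\mu_i)^+\Sigma_i^Q\Big)g,
\]
reflected at both ends of $[0,\sum_{i\in H}b_i]$. If $\beta g=0$, in particular if the rates do not depend on $r$, then
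\begin{equation}\label{eq:mix}
\lambda^\infty=\frac{\sum_{i\in H}b_i\lambda^{(i)}}{\sum_{i\in H}b_i}.
\end{equation}
\end{theorem}

The shapes of the interarrival and service distributions do not enter \eqref{eq:mix}. The buffer sizes do, although they are absent from \eqref{eq:traffic}.

\section{Proofs}\label{sec:proofs}

Condition~\ref{c:open} is in force throughout. For a vector $\lambda$, write $y=(\mu-\lambda)^+$ and $u=(\lambda-\mu)^+$, and define $y'$ and $u'$ from $\lambda'$ in the same way. Then \eqref{eq:traffic} is equivalent to
\begin{equation}\label{eq:balance}
\theta+y(I-P)-u(I-Q)=0 .
\end{equation}
Hence $E=\{x\in G:-\theta\in d(x)\}$. For all $x'\in G$ close enough to a given $x$, we have $d(x')\subset d(x)$ and $\cL(x')\subset\cL(x)$. In particular, $E$ is closed. We also put
\[
J(x)=\{i:x_i\in\{0,b_i\}\},\qquad R_x=P_{\{i:x_i=0\}}+Q_{\{i:x_i=b_i\}} .
\]
For vectors $\lambda$ with the sign pattern required in $\cL(x)$, equation \eqref{eq:balance} reads
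\begin{equation}\label{eq:linear}
\theta=(\lambda-\mu)(I-R_x).
\end{equation}

\subsection*{The set of equilibria}

The first lemma is of a type known from financial clearing models \cite{EN}.

\begin{lemma}\label{lem:lattice}
The set $\cL$ is a nonempty compact subset of $[0,\infty)^n$, closed under $\wedge$ and $\vee$. Any $\lambda,\lambda'\in\cL$ satisfy
\begin{equation}\label{eq:circ}
(y'-y)^+(I-P)+(u-u')^+(I-Q)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $F(\lambda)$ be the right-hand side of \eqref{eq:traffic}. A solution satisfies $\lambda^-\le\lambda^-P$, so $\lambda\ge0$. It then satisfies $\lambda\le\alpha+\mu P+\lambda Q$, so it lies in the order interval $[0,(\alpha+\mu P)(I-Q)^{-1}]$. Since $F$ is continuous and maps this interval into itself, $\cL$ is compact, and it is nonempty by Brouwer's theorem.

The entries of $a=y'-y$ and $c=u-u'$ have the same weak signs as those of $\lambda-\lambda'$. By \eqref{eq:balance}, $a+c=aP+cQ$. Therefore $a^++c^+\le a^+P+c^+Q$. Summing the entries shows that equality holds, which is \eqref{eq:circ}. The pairs that belong to $\lambda\vee\lambda'$ and $\lambda\wedge\lambda'$ are $(y'-a^+,u'+c^+)$ and $(y+a^+,u-c^+)$. Both satisfy \eqref{eq:balance}, by \eqref{eq:circ}.
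\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:map}(a)]
If $j\prec i$, then $\lambda^{(j)}\le\lambda^{(i)}$. This gives transitivity. Suppose that $i\prec i$. Then $\lambda^{(i)}\ne\lmin$, because $i\notin N_1$. The map $F$ preserves order, is nonexpansive, and fixes $\lmin$ and $\lambda^{(i)}$. On the order interval between these points, the distances to the two ends have a constant sum, so $F$ preserves both distances. For small $\eps>0$ it therefore maps the compact convex set
\[
\{\nu:\lmin\le\nu\le\lambda^{(i)},\ |\lambda^{(i)}-\nu|=\eps\}
\]
into itself. A fixed point in this set has $\nu_i>\mu_i$, which contradicts the minimality of $\lambda^{(i)}$.

Let $\lambda\in\cL(x)$. Clearly $x=0$ on $N_0$ and $x=b$ on $N_1$. If $i\in H$ and $x_i>0$, then $\lambda_i\ge\mu_i$ and hence $\lambda\ge\lambda^{(i)}$. This proves \eqref{eq:order} and $\lambda\ge\ell(x)$.

Conversely, let $x$ satisfy the stated conditions. Lemma~\ref{lem:lattice} gives $\ell(x)\in\cL$. If $x_i>0$, then $\ell_i(x)\ge\mu_i$. If $\ell_j(x)>\mu_j$, then either $j\in N_1$, or $j\prec i$ for some $i$ with $x_i>0$. In both cases $x_j=b_j$. Thus $\ell(x)\in\cL(x)$.
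\end{proof}

It follows that $E$ has a least point $\xmin$, which is $0$ on $H$, and a greatest point $\xmax$, which is $b$ on $H$. Every $x\in E$ is joined to $\xmin$ by a piecewise linear path in $E$. To construct it, repeatedly empty a node that is maximal among the nonempty nodes of $H$.

\subsection*{The reflection map}

For $x,x'\in G$, let $h=h(x,x')\in[0,1]^n$ be a column vector with
\begin{equation}\label{eq:h}
h_i=\begin{cases}
1&\text{if }x_i>x_i',\\
(Ph)_i&\text{if }x_i=x_i'=0,\\
(Qh)_i&\text{if }x_i=x_i'=b_i,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
A solution exists by Brouwer's theorem. There are finitely many systems \eqref{eq:h}, and we fix an arbitrary solution of each.

\begin{lemma}\label{lem:sep}
Let $h=h(x,x')$.
\begin{itemize}
\item[(a)] We have $(x-x')h=|(x-x')^+|$. Moreover, $vh\le0$ for $v\in d(x)$, and $vh\ge0$ for $v\in d(x')$.
\item[(b)] Let $\lambda\in\cL(x)$ and $\lambda'\in\cL(x')$. Then $\theta h=0$. If $y_i\ne y_i'$, then $e_i(I-P)h=0$ and $h^\top\Sigma_i^Ph=0$. If $u_i\ne u_i'$, then $e_i(I-Q)h=0$ and $h^\top\Sigma_i^Qh=0$.
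\end{itemize}
\end{lemma}

\begin{proof}
(a) The identity is immediate from \eqref{eq:h}. If $x_i=0$, then $h_i=0$ or $h_i=(Ph)_i$, so $e_i(I-P)h\le0$. If $x_i=b_i$, then $h_i=1$ or $h_i=(Qh)_i$, so $-e_i(I-Q)h\le0$. If $x_i'=0$, then $h_i=1$ or $h_i=(Ph)_i$. If $x_i'=b_i$, then $h_i=0$ or $h_i=(Qh)_i$. The last two cases give the reverse inequalities for $d(x')$.

(b) Since $-\theta\in d(x)\cap d(x')$, part (a) gives $\theta h=0$. Multiplying \eqref{eq:balance} by $h$, we get
\[
\sum_iy_i\,e_i(I-P)h+\sum_iu_i\big(-e_i(I-Q)h\big)=0 .
\]
Every term is nonpositive by (a), so every term vanishes. For $\lambda'$ the terms are nonnegative, and they vanish too. Hence $h_i=(Ph)_i$ if $y_i\ne y_i'$, and $h_i=(Qh)_i$ if $u_i\ne u_i'$.

Add \eqref{eq:circ} to the same identity with $\lambda$ and $\lambda'$ exchanged, and multiply by the column $h^2=(h_i^2)_i$. If $h_i=(Ph)_i$, then
\[
e_i(I-P)h^2=(Ph)_i^2-(Ph^2)_i=-h^\top\Sigma_i^Ph,
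\]
and likewise for $Q$. We obtain
\[
\sum_i|y_i-y_i'|\,h^\top\Sigma_i^Ph+\sum_i|u_i-u_i'|\,h^\top\Sigma_i^Qh=0 .
\]
All terms are nonnegative, so all are zero.
\end{proof}

We need reflections on $G$ as well as on $E$, and we need approximate versions of both. For $\vartheta\in\{0,\theta\}$, put $E_\vartheta=\{x\in G:-\vartheta\in d(x)\}$, so that $E_0=G$ and $E_\theta=E$. Let $d_\delta(z;s,t)$ be the convex cone generated by the vectors $e_i(I-P)$ with $\inf_{[s,t]}z_i\le\delta$ and the vectors $-e_i(I-Q)$ with $\sup_{[s,t]}z_i\ge b_i-\delta$. A path $z$ in $G$ is a \emph{$(\vartheta,\delta)$-reflection} of $w$ if $z(0)=w(0)$, the jumps of $z$ and its distance to $E_\vartheta$ never exceed $\delta$, and
\[
(z-w)(t)-(z-w)(s)\in\R\vartheta+d_\delta(z;s,t)\qquad\text{for all }s<t .
\]
Definition~\ref{def:refl} is the case $(\theta,0)$. In the rest of this subsection, paths are defined on a fixed interval $[0,T]$.

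\begin{lemma}\label{lem:contract}
Let $z$ and $z'$ be $(\vartheta,0)$-reflections of $w$ and $w'$. Suppose that for every $t>0$ the function $s\mapsto(w-w')(s)\,h(z(t),z'(t))$ is constant on some interval $[t-\eps,t]$ with $\eps>0$. Then $f=|(z-z')^+|$ is nonincreasing. In particular, a path has at most one $(\vartheta,0)$-reflection.
\end{lemma}

\begin{proof}
Fix $t>0$ and let $h=h(z(t),z'(t))$. For $s<t$ close to $t$, continuity gives $d(z;s,t)=d(z(t))$ and $d(z';s,t)=d(z'(t))$. Since $\vartheta h=0$, Lemma~\ref{lem:sep} yields
\[
f(t)=(z-z')(t)\,h\le(z-z')(s)\,h\le f(s).
\]
Now let $t_0<t_1$, and take the smallest $t\in[t_0,t_1]$ with $f(t)\ge f(t_1)$. It exists because $f$ is continuous. The display excludes $t>t_0$, so $f(t_0)\ge f(t_1)$. For uniqueness, apply this to $(z,z')$ and to $(z',z)$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $z^k$ be a $(\vartheta,\delta_k)$-reflection of $w^k$, where $\delta_k\to0$ and $w^k$ converges to a continuous path $w$. Then $w$ has a $(\vartheta,0)$-reflection $z$, and $z^k\to z$.
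\end{lemma}

\begin{proof}
We first prove the following claim. \emph{If $s_k\le t_k$, $t_k-s_k\to0$ and $z^k(s_k)\to x$ along a subsequence, then $\sup_{[s_k,t_k]}|z^k-x|\to0$ along that subsequence.}

Note that $x\in E_\vartheta$. We use induction on the size of $J(x)$, so assume the claim for all points at which $J$ has fewer elements. Suppose that it fails at $x$. After passing to a subsequence, the supremum exceeds $2\eps$ for some $\eps>0$. We may take $2\eps$ smaller than every positive number among the $x_i$ and $b_i-x_i$. Let $\tau_k$ be the first time after $s_k$ at which $|z^k-x|\ge\eps$. The jumps of $z^k$ tend to zero, so along a further subsequence $z^k(\tau_k)\to x'$ with $|x'-x|=\eps$.

By the choice of $\eps$, we have $J(x')\subset J(x)$. If this inclusion were strict, the induction hypothesis would keep $z^k$ near $x'$ on $[\tau_k,t_k]$, and the supremum could not exceed $2\eps$. Hence $J(x')=J(x)$, and $x'-x$ vanishes on $J(x)$.

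For large $k$ we have $d_{\delta_k}(z^k;s_k,\tau_k)\subset d(x)$. Also $-\vartheta\in d(x)$ and $w^k(\tau_k)-w^k(s_k)\to0$. It follows that $x'-x$ lies in the linear span of $d(x)$. That is, $x'-x=v(I-R_x)$ for some $v$ supported on $J(x)$. On $J(x)$ we then have $v=vR_x$, and therefore
\[
|v|=\sum_{j\in J(x)}|(vR_x)_j|\le|vR_x|\le|v| .
\]
So $vR_x$ vanishes outside $J(x)$, as does $v$. Thus $x'=x$, a contradiction. The claim is proved.

By the claim and the compactness of $G$, the paths $z^k$ are asymptotically equicontinuous. Every subsequence therefore has a further subsequence that converges to a continuous path $z$ in $E_\vartheta$. For fixed $s<t$ and large $k$, we have $d_{\delta_k}(z^k;s,t)\subset d(z;s,t)$. Finitely generated cones are closed, so $z$ is a $(\vartheta,0)$-reflection of $w$. It is unique by Lemma~\ref{lem:contract}, so the whole sequence converges.
\end{proof}

The next lemma concerns the fluid dynamics. It uses a theorem of Akcoglu and Krengel \cite{AK}; see also \cite[Chapter~4]{LN}. \emph{If a map $f$ from a compact subset of $\R^n$ to itself is nonexpansive in the $\ell^1$ norm, then for every $x$ there is an integer $p\ge1$ such that the iterates $f^{kp}(x)$ converge as $k\to\infty$.}

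\begin{lemma}\label{lem:fluid}
Every continuous $w$ with $w(0)\in G$ has a $(0,0)$-reflection. Let $t\mapsto\Phi_t(x)$ be that of $t\mapsto x+\theta t$. Then $\Phi_t(x)=x$ for $x\in E$, and
\[
\lim_{t\to\infty}\ \sup_{x\in G}\ \dist(\Phi_t(x),E)=0 .
\]
\end{lemma}

\begin{proof}
Consider a state $x\in G$ and an increment $v\in\R^n$, and put $a=v^++v^-$. The map
\[
\nu\mapsto x+v-\nu^-P+(\nu-b)^+Q
\]
sends the order interval $[x-a(I-P)^{-1},\,x+a(I-Q)^{-1}]$ into itself, so it has a fixed point $\nu$ there. The point $x'=(\nu\vee0)\wedge b$ satisfies
\[
x'-x-v=\nu^-(I-P)-(\nu-b)^+(I-Q)\in d(x'),
\]
and $|x'-x|\le C|v|$ with $C$ depending only on $P$ and $Q$. Apply this step successively to the jumps of $w^k(t)=w(\lfloor kt\rfloor/k)$. The result is a $(0,\delta_k)$-reflection of $w^k$ with $\delta_k\to0$, and Lemma~\ref{lem:conv} gives existence.

By Lemma~\ref{lem:contract}, the maps $\Phi_t$, $t\ge0$, form a semigroup of nonexpansive maps on $G$. A trajectory is constant exactly when $-\theta\in d(x)$, that is, when $x\in E$.

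Fix $x\in G$. The theorem of Akcoglu and Krengel, applied to $\Phi_1$, gives $\Phi_{kp}(x)\to x'$ for some $p$. The trajectory of $x'$ is then continuous and $p$-periodic. Applied to $\Phi_{\sqrt2}$, the theorem shows that $\Phi_{kp'\sqrt2}(x')$ converges for some integer $p'\ge1$. Every tail of the sequence $kp'\sqrt2$ is dense modulo $p$, so the trajectory of $x'$ is constant. Hence $x'\in E$. The functions $x\mapsto\dist(\Phi_t(x),E)$ are continuous and nonincreasing in $t$, and we have shown that they tend to zero pointwise. By Dini's theorem they do so uniformly.
\end{proof}

\begin{lemma}\label{lem:collapse}
Let $z^k$ be a $(0,\delta_k)$-reflection of $t\mapsto w^k(t)+r_k\theta t$, where $\delta_k\to0$, $r_k\to\infty$, and $w^k$ converges to a continuous path $w$. Then $\dist(z^k(t),E)\to0$ for every $t>0$. If $w(0)\in E$, then $w$ has a reflection in the sense of Definition~\ref{def:refl}, and $z^k$ converges to it.
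\end{lemma}

\begin{proof}
Let $t_k\in[0,T]$, fix $L>0$, and put $s_k=(t_k-L/r_k)^+$. On $[0,L]$, the path $s\mapsto z^k(s_k+s/r_k)$ is a $(0,\delta_k)$-reflection of $z^k(s_k)+\theta s+o(1)$. Along a subsequence with $z^k(s_k)\to x$, it converges to $\Phi_s(x)$ by Lemma~\ref{lem:conv}.

If $s_k>0$ along this subsequence, then $z^k(t_k)\to\Phi_L(x)$. Since $L$ is arbitrary, Lemma~\ref{lem:fluid} gives the first statement. If $s_k=0$ along the subsequence and $w(0)\in E$, then $x=w(0)$ and $z^k(t_k)\to w(0)$. The two cases together show that $\sup_{[0,T]}\dist(z^k,E)\to0$ when $w(0)\in E$. Then $z^k$ is a $(\theta,\delta_k')$-reflection of $w^k$ for some $\delta_k'\to0$, and Lemma~\ref{lem:conv} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:map}(b)]
For existence, apply Lemma~\ref{lem:collapse} to the $(0,0)$-reflections of $t\mapsto w(t)+k\theta t$. Lemma~\ref{lem:contract} gives uniqueness on every interval $[0,T]$, so $\Gamma$ is well defined on $[0,\infty)$ and nonanticipating. Continuity is Lemma~\ref{lem:conv} with $\delta_k=0$.
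\end{proof}

\subsection*{Convergence to the diffusion}

Call $x\in E$ a \emph{junction} if $\cL(x)$ has more than one element. If $x\in E$ is not a junction, then $\ell$ is constant near $x$.

\begin{lemma}\label{lem:junction}
Let $W$ be a continuous semimartingale with $W(0)\in E$ and $d\langle W\rangle\ge\Sigma\,dt$ in the sense of quadratic forms. Then, almost surely, the times at which $Z=\Gamma(W)$ is at a junction have Lebesgue measure zero.
\end{lemma}

\begin{proof}
The junctions form a finite union of relatively open faces of $G$. Fix one such face. The matrix $R_x$ is constant on it, and $I-R_x$ is singular by \eqref{eq:linear}. Choose $g\ne0$ with $R_xg=g$. Then $g$ annihilates $\theta$ and $d(x)$. It also vanishes outside $J(x)$, so $xg$ equals a constant $c$ on the face.

Suppose that $Z(t)$ lies on the face and $t>0$. For rational $q<t$ close to $t$, Definition~\ref{def:refl} gives $W(t)g=c+(W(q)-Z(q))g$. So at all these times $Wg$ lies in one countable set. Since $g^\top\Sigma g>0$, the occupation times formula \cite[Chapter~VI]{RY} shows that these times form a null set.
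\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limit}]
\emph{Contraction.} Let $(Z,W)$ and $(Z',W')$ solve \eqref{eq:sde} with the same Brownian motions. For each of the finitely many vectors $h$ from \eqref{eq:h}, the process $(W-W')h$ is a continuous martingale. Almost surely, each of them is constant on every interval on which its quadratic variation is constant.

Fix such an outcome and $t>0$, and let $h=h(Z(t),Z'(t))$. For $s$ near $t$, the vectors $\lambda=\ell(Z(s))$ and $\lambda'=\ell(Z'(s))$ lie in $\cL(Z(t))$ and $\cL(Z'(t))$. At time $s$, the quadratic variation of $(W-W')h$ has density
\[
\sum_i\Big(\sqrt{\mu_i-y_i}-\sqrt{\mu_i-y_i'}\Big)^2h^\top\Sigma_i^Ph
+\sum_i\Big(\sqrt{u_i}-\sqrt{u_i'}\Big)^2h^\top\Sigma_i^Qh .
\]
This is zero by Lemma~\ref{lem:sep}(b). Hence Lemma~\ref{lem:contract} applies, and $|(Z-Z')^+|$ is nonincreasing. Exchanging the two solutions gives pathwise uniqueness for $Z$, and therefore for $W$.

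\emph{Subsequential limits.} We use Lemma~\ref{lem:prelimit} and its notation. The path $Z^r$ is a $(0,3n/r)$-reflection of $W^r(t)+r\theta t$, and every subsequence has a further subsequence along which $(W^r,\bar Y^r,\bar U^r,\bar\Lambda^r)\Rightarrow(W^0,\bar Y,\bar U,\bar\Lambda)$. By Skorokhod's representation theorem, we may assume that this convergence is almost sure. Lemma~\ref{lem:collapse} then proves (b). Under the hypothesis of (c), it also gives $Z^r\to Z:=\Gamma(W^0)$.

Since the convergence is uniform, $\bar Y_i$ is locally constant where $Z_i>0$, and $\bar U_i$ is locally constant where $Z_i<b_i$. Differentiating \eqref{eq:fluidbalance}, we find that
\[
\lambda(t):=\frac{d}{dt}\bar\Lambda(t)\in\cL(Z(t)),\qquad
y(t)=\frac{d}{dt}\bar Y(t),\qquad u(t)=\frac{d}{dt}\bar U(t)
\]
for almost every $t$. We take a progressively measurable version of $\lambda$.

\emph{Identification of the limit.} The service noise in $W^0$ stops while a server idles. We show that filling in these gaps does not change $Z$. On an extension of the probability space, take independent standard Brownian motions $\tilde B_i$ and put
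\[
\tilde M_i=\Big(\int_0^\cdot\sqrt{v_i^Sy_i}\,d\tilde B_i\Big)e_i(I-P),\qquad W=W^0+\sum_i\tilde M_i .
\]
If $\tilde M_i(t)\ne\tilde M_i(s)$, then $y_i(\tau)>0$ for some $\tau\in[s,t]$ with $\lambda(\tau)\in\cL(Z(\tau))$. At that time $e_i(I-P)\in d(Z(\tau))$, and \eqref{eq:balance} shows that $-e_i(I-P)\in\R\theta+d(Z(\tau))$. Hence $Z$ is also the reflection of $W$.

By the covariations in Lemma~\ref{lem:prelimit}, the martingale $B=\sum_i(M_i^A+M_i^S+\tilde M_i)$ has covariation $\Sigma t$. Define $B_i^P$ by $dB_i^P=(\lambda_i\wedge\mu_i)^{-1/2}dM_i^P$ when $\lambda_i>0$, and by the increments of an independent Brownian motion with covariance $\Sigma_i^P$ at other times. Define $B_i^Q$ in the same way from $u_i$ and $M_i^Q$. By L\'evy's theorem, these processes are independent Brownian motions with the required covariances. Thus $W$ has the form in \eqref{eq:sde}, with $\lambda(t)$ in place of $\ell(Z(t))$. Lemma~\ref{lem:junction} gives $\lambda(t)=\ell(Z(t))$ for almost every $t$. So $(Z,W)$ solves \eqref{eq:sde}, and $\bar\Lambda$ and $\bar U$ are the integrals in (c).

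\emph{Conclusion.} Every law on $E$ is a limit of laws of $Z^r(0)$, so \eqref{eq:sde} has a weak solution for every initial law. It is a stochastic differential equation for $W$ with bounded nonanticipating coefficients. By the Yamada--Watanabe theorem \cite[Chapter~IX]{RY}, weak existence and pathwise uniqueness give a strong solution and uniqueness in law. This proves (a). All subsequential limits now have the same law, which proves (c).
\end{proof}

\subsection*{Stationary behaviour}

\begin{proof}[Proof of Theorem~\ref{th:longrun}]
(a) A time shift of a solution of \eqref{eq:sde} is again a solution, so uniqueness gives the Markov property. By Theorem~\ref{th:limit}(a), solutions with the same Brownian motions stay ordered and do not move apart. In particular, $Z$ is a Feller process.

We claim that for all $x,x'\in E$ and $\eps>0$ there is $\tau>0$ with
\begin{equation}\label{eq:reach}
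\Prob_x(|Z(\tau)-x'|<\eps)>0 .
\end{equation}
Take a piecewise linear path $\phi:[0,1]\to E$ from $x$ to $x'$. Then $\Gamma(\phi)=\phi$. Since $\Sigma$ is invertible, the Cameron--Martin theorem provides an equivalent measure under which $B(t)-\phi(t/\tau)+x$ is a driftless Brownian motion on $[0,\tau]$, while the other Brownian motions are unaffected. Under this measure, $W(\tau t)-\phi(t)$ equals $\beta\tau t$ plus a martingale with quadratic variation $O(\tau)$ on $[0,1]$. Definition~\ref{def:refl} is invariant under time changes, so $Z(\tau\,\cdot)=\Gamma(W(\tau\,\cdot))$. The continuity of $\Gamma$ now gives \eqref{eq:reach} for small $\tau$.

Let $\Delta(t)$ be the distance between the solutions started at $\xmax$ and $\xmin$. It is nonincreasing, and every other solution lies between these two. Apply \eqref{eq:reach} with $x=\xmax$ and $x'=\xmin$, and call the probability $p$. At each time $k\tau$, start a new solution at $\xmax$. With probability $p$, independently of the past, it is within $\eps$ of $\xmin$ at time $(k+1)\tau$, and then $\Delta((k+1)\tau)<\eps$. Hence $\Prob(\Delta(k\tau)\ge\eps)\le(1-p)^k$, and $\Ex\Delta(t)\to0$.

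A Feller process on a compact space has a stationary law $\pi$. The coupling shows that $\pi$ is unique and that $Z(t)\Rightarrow\pi$, uniformly in the initial law. Applying \eqref{eq:reach} to a point $x$ in the support of $\pi$, and using the contraction for starting points near $x$, we see that the support is all of $E$. By Lemma~\ref{lem:junction}, the junctions are $\pi$-null. So $\ell$ is continuous $\pi$-almost everywhere.

Finally, let $\lambda\in\cL(\xmin)$. For small $\eps>0$, the vector $\lmin-\eps(\lambda-\lmin)$ exceeds $\mu$ on $N_1$, is at most $\mu$ elsewhere, and satisfies \eqref{eq:linear} with $x=\xmin$. It is therefore a solution, which forces $\lambda=\lmin$. Thus $\ell=\lmin$ on a neighbourhood of $\xmin$ in $E$, and this neighbourhood has positive measure. The argument for $\lmax$ is symmetric.

(b) Let $t_r\to\infty$ and fix $T$. By Lemma~\ref{lem:restart}, the networks restarted at deterministic times satisfy Condition~\ref{c:prim}. Restarting at the scaled time $t_r-T-1$, Theorem~\ref{th:limit}(b) shows that every subsequential limit of $Z^r(t_r-T)$ lies in $E$. Restarting at $t_r-T$, Theorem~\ref{th:limit}(c) gives, along such a subsequence,
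\[
Z^r(t_r)\Rightarrow Z(T),\qquad
\Ex[\bar\Lambda^r(t_r+1)-\bar\Lambda^r(t_r)]\to\int_T^{T+1}\Ex\,\ell(Z(t))\,dt
\]
for a solution $Z$ with some initial law on $E$. The expectations converge by the $L^2$ bound in Lemma~\ref{lem:prelimit}. As $T\to\infty$, the two limits tend to $\pi$ and $\lambda^\infty$, uniformly in that initial law. Hence $Z^r(t_r)\Rightarrow\pi$, and the expected increment tends to $\lambda^\infty$. Because $t_r\to\infty$ was arbitrary,
\[
\lim_{r\to\infty}\limsup_{k\to\infty}\big|\Ex[\bar\Lambda^r(k+1)-\bar\Lambda^r(k)]-\lambda^\infty\big|=0 .
\]
Averaging over $k$ proves the statement for $\Lambda^r$. The proof for $U^r$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Write $H=\{i_1\prec\dots\prec i_m\}$ and $L=\sum_{i\in H}b_i$. Put $S=\sum_{i\in H}Z_i=(Z-\xmin)g$. The vector $g$ solves \eqref{eq:h} for the pair $(\xmax,\xmin)$, so we may apply Lemma~\ref{lem:sep} with $h=g$, $\lambda=\lmax$ and $\lambda'=\lmin$. In particular, $\theta g=0$.

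For $k\ge2$, node $i_k$ is underloaded in $\lmin$. Otherwise $\lambda^{(i_k)}=\lmin$, and $i_1\prec i_k$ would put $i_1$ in $N_1$. It is not underloaded in $\lmax$, so the lemma gives $e_{i_k}(I-P)g=0$. For $k<m$, node $i_k$ is overloaded in $\lambda^{(i_m)}$ and hence in $\lmax$, but not in $\lmin$. So $e_{i_k}(I-Q)g=0$. The directions that are active on $N_0$ and $N_1$ are annihilated by $g$, by its definition.

Two directions remain. The first has $e_{i_1}(I-P)g\ge0$ and is active only when $S=0$. The second has $-e_{i_m}(I-Q)g\le0$ and is active only when $S=L$. Thus $S-Wg$ is nondecreasing while $S<L$ and nonincreasing while $S>0$. This means that $S$ is the usual two-sided reflection of $(W-\xmin)g$ on $[0,L]$.

If $\lambda_i\wedge\mu_i$ is not constant on $\cL$, then it differs between $\lmin$ and $\lmax$, and the lemma gives $B_i^Pg=0$. The same holds for $(\lambda_i-\mu_i)^+$ and $B_i^Q$. We may therefore replace $\ell(Z)$ by $\lmin$ in $Wg$, which yields the stated drift and variance.

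If $\beta g=0$, the stationary law of $S$ is uniform on $[0,L]$. Then $\pi(0<x_i<b_i)=b_i/L$ for $i\in H$, and $\ell=\lambda^{(i)}$ on this set. This gives \eqref{eq:mix}.
\end{proof}

\section{Example Networks}\label{sec:examples}

In the first example, the long-run rates violate the traffic equation. The second is the network of \cite{FJLN} with a segment of solutions. The third shows that $E$ can be complicated. In all three, the rates do not depend on $r$.

\subsection*{Example 1: A line with blocking}

Take $\alpha=(1,0,0)$ and $\mu=(\mu_1,\mu_2,1)$ with $\mu_1,\mu_2>1$. Let $p_{12}=p_{23}=q_{21}=q_{32}=1$, with all other entries zero. A job that finds the next node full thus returns for another service. The solutions of \eqref{eq:traffic} form the broken line through
\[
\lambda^{(3)}=(1,1,1),\qquad\lambda^{(2)}=(1,\mu_2,\mu_2),\qquad\lambda^{(1)}=(\mu_1,\mu_1+\mu_2-1,\mu_2),
\]
and $3\prec2\prec1$. Non-uniqueness requires only the one equality $\alpha_1=\mu_3$, just as critical loading of a single queue does. The buffers fill from the back, and the upstream end of the jam performs a reflected Brownian motion. This resembles the wandering shock of the open exclusion process \cite{KSKS}.

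With equal buffers and $\mu_1=\mu_2=2$, formula \eqref{eq:mix} gives $\lambda^\infty=(4/3,\,2,\,5/3)$. This violates the first equation of \eqref{eq:traffic}, which is $\lambda_1=1+(\lambda_2-2)^+$. On average, node $2$ is loaded exactly to capacity. Yet its overflow rate tends to $u_2^\infty=1/3$ as the buffers grow.

\subsection*{Example 2: A diffusion that changes dimension}

Example~4 of \cite{FJLN}, at its critical arrival rate, has $\alpha=(1,0,0)$, $\mu=(4/3,2/3,1)$ and
\[
P=\frac12\begin{bmatrix}0&1&0\\1&0&0\\1&1&0\end{bmatrix},\qquad
Q=\frac12\begin{bmatrix}0&1&1\\1&0&1\\0&0&0\end{bmatrix}.
\]
Its solutions are $(4/3,2/3,0)+\eps(1,1,1)$ with $0\le\eps\le1$. Here $1\prec3$ and $2\prec3$, while $1$ and $2$ are incomparable. So $E$ is a rectangle with a segment attached at one corner:
\[
E=\big([0,b_1]\times[0,b_2]\times\{0\}\big)\cup\big(\{(b_1,b_2)\}\times[0,b_3]\big).
\]
The network alternates between a phase with two bottlenecks, in which $\eps=0$, and a phase with one bottleneck, in which $\eps=1$. By Theorem~\ref{th:longrun}, the long-run rates are given by $\eps=\pi(x_3>0)$, which lies strictly between $0$ and $1$.

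To pass between the phases, the diffusion must hit a single corner of the rectangle. After the empty node $3$ is eliminated, the reflection directions on the two sides at that corner are $(-1,1)$ and $(1,-1)$. Since they are opposite, the completely-$\mathcal S$ condition for semimartingale reflection fails there; compare \cite{Williams}.

\subsection*{Example 3: A network for every acyclic graph}

Take a finite acyclic directed graph, and place a node of capacity one on each arc. A job that overflows at $(v,w)$ moves to a uniformly chosen arc leaving $w$. A job served at $(v,w)$ moves to a uniformly chosen arc entering $v$. If there is no such arc, the job leaves. Arcs that start at a source have exogenous arrival rate one, and the others have no exogenous arrivals. Both $P$ and $Q$ are nilpotent.

Let $c_w$ be the out-degree of $w$ divided by its in-degree. We claim that the solutions of \eqref{eq:traffic} are the vectors
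\[
\lambda_{(v,w)}=t_v+c_wt_w ,
\]
where $t_v\in[0,1]$ equals $1$ at sources and $0$ at sinks, and $t_w>0$ implies $t_v=1$ for every arc $(v,w)$. Substitution shows that these vectors are solutions.

Conversely, every solution has the form $\lambda_{(v,w)}=t_v+s_w$, where $t_v$ is the exogenous or overflow input and $s_w$ is the input from service. Let $w$ have in-degree $k\ge1$ and out-degree $m\ge1$, and assume inductively that $t_v\le1$ for all arcs $(v,w)$. The total overflow of these arcs is $mt_w$, and each of them contributes at most $s_w$. So $mt_w\le ks_w$. But $ks_w$ is the total service rate of the arcs leaving $w$, which lies between $m(t_w\wedge1)$ and $m$. Hence $t_w\le1$ and $s_w=c_wt_w$. Every arc $(v,w)$ then overflows at rate exactly $s_w$, so $t_v=1$ if $t_w>0$. This proves the claim.

It follows that $H=N$, and that $j\prec i$ exactly when some directed path uses arc $j$ before arc $i$. For instance, one vertex with $k$ incoming and $m$ outgoing arcs gives a $k$-dimensional box and an $m$-dimensional box that share a single point. The diffusion spends a positive fraction of time in each, whatever the values of $k$ and $m$.

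\section{Concluding remarks}\label{sec:conc}

Under Conditions~\ref{c:open} and~\ref{c:prim}, the overflow traffic equation gives the instantaneous flows of a network with large buffers, whether or not its solution is unique. When it is not unique, the long-run flows are averages with respect to the stationary law of a diffusion. As \eqref{eq:mix} shows, the allocation of buffer space can then affect utilizations and overflow rates at leading order.

Our theorems concern a fixed network and give no rate of convergence. They do not cover a mix of finite and infinite buffers, or overflow rules that depend on where a job came from. We have computed $\pi$ only for total orders. Finding the weight $\pi(x_3>0)$ in Example~2 is a natural next problem.

\appendix
\section{Auxiliary results for the stochastic networks}

We assume Conditions~\ref{c:open} and~\ref{c:prim}. Let $Y_i^r(t)$ be $\mu_i^r$ times the idle time of server $i$ in $[0,t]$, and put $\bar Y^r(t)=Y^r(r^2t)/r^2$. Define $W^r$ by
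\begin{equation}\label{eq:Wr}
Z^r(t)=W^r(t)+r\theta t+r\bar Y^r(t)(I-P)-r\bar U^r(t)(I-Q).
\end{equation}

Each node has four streams of random variables: interarrival times, service times, routing decisions and overflow decisions. We reveal them one at a time. An interarrival or service time is revealed when it begins, as in \cite{DM}, and a decision is revealed when it is needed. The stream and the time of the next variable are determined by the initial state and the variables revealed so far. Consequently, given the history up to any fixed time, the unused variables are independent and have their original laws.

\begin{lemma}\label{lem:prelimit}
The path $Z^r$ is a $(0,3n/r)$-reflection of $t\mapsto W^r(t)+r\theta t$. For each $T$, the variables $\bar\Lambda^r(T)$ and $\bar U^r(T)$ are bounded in $L^2$. Every subsequence has a further subsequence along which $(W^r,\bar Y^r,\bar U^r,\bar\Lambda^r)\Rightarrow(W^0,\bar Y,\bar U,\bar\Lambda)$, with the following properties. The paths $\bar Y$ and $\bar U$ are nondecreasing and Lipschitz, and
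\begin{equation}\label{eq:fluidbalance}
\theta t+\bar Y(t)(I-P)-\bar U(t)(I-Q)=0,\qquad\bar\Lambda(t)=\bar D(t)+\bar U(t),
\end{equation}
where $\bar D(t)=\mu t-\bar Y(t)$. Furthermore,
\[
W^0(t)=W^0(0)+\beta t+\sum_i\big(M_i^A+M_i^S+M_i^P+M_i^Q\big)(t).
\]
The summands are mutually orthogonal continuous martingales for a filtration to which all the limits are adapted. Their covariation matrices are, in this order,
\[
\alpha_it\,v_i^Ae_i^\top e_i,\qquad
\bar D_i(t)\,v_i^S(I-P)^\top e_i^\top e_i(I-P),\qquad
\bar D_i(t)\,\Sigma_i^P,\qquad
\bar U_i(t)\,\Sigma_i^Q .
\]
\end{lemma}

\begin{proof}
At any instant, each node has at most one exogenous arrival and at most one service completion. So the jumps of $X^r$ have size at most $3n$, and $U_i^r$ increases only when $X_i^r\ge\lfloor rb_i\rfloor-1$. Also, $Y_i^r$ increases only when $X_i^r=0$. Together with \eqref{eq:Wr}, this proves the first statement.

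Let $K_c^r(t)$ be the number of variables of stream $c$ revealed by time $t$, and put $\bar K_c^r(t)=K_c^r(r^2t)/r^2$. For interarrival and service times, these counts are at most one plus a renewal count, so $\bar K_c^r(T)$ is bounded in $L^2$. The same follows for the routing decisions. Each exogenous arrival or service completion starts one run of overflows. Given the past, the length of this run has a uniformly bounded second moment, because $\sigma(Q)<1$. Splitting each length into its conditional mean and a martingale difference gives the $L^2$ bound for $\bar U^r(T)$. Finally, $\Lambda^r=X^r-X^r(0)+D^r+U^r$, where $D^r$ counts service completions. This gives the bound for $\bar\Lambda^r(T)$.

Let $\rho(t)$ be the residual service time at node $i$, taken to be zero when the node is empty. For the service stream $c$ of that node,
\[
K_c^r(t)=\mu_i^rt-Y_i^r(t)+\sum_{k\le K_c^r(t)}(1-\eta_{i,k})+\mu_i^r\big(\rho(t)-\rho(0)\big),
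\]
and $|K_c^r-D_i^r|\le1$. The exogenous arrivals satisfy the analogous identity without the idleness term. The residual terms are $o(r)$ in probability, uniformly on $[0,r^2T]$. Indeed, the initial residuals are tight, and the maximum of $O(r^2)$ i.i.d.\ square-integrable variables is $o(r)$ in probability.

Write the decisions at node $i$ as vectors $\phi_{i,k}$ (routing) and $\psi_{i,k}$ (overflow), equal to $e_j$ for destination $j$ and to $0$ for an exit. Associate with the four streams the centred variables
\[
\zeta_{c,k}=(1-\xi_{i,k})e_i,\qquad(\eta_{i,k}-1)e_i(I-P),\qquad\phi_{i,k}-e_iP,\qquad\psi_{i,k}-e_iQ .
\]
Put $S_c^r(t)=r^{-1}\sum_{k\le r^2t}\zeta_{c,k}$ and $M_c^r=S_c^r\circ\bar K_c^r$. Inserting the identities above into the job balance of the nodes gives
\[
W^r(t)=Z^r(0)+\beta t+\sum_cM_c^r(t)+o(1),
\]
where the error tends to zero in probability, uniformly on $[0,T]$.

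By Donsker's theorem and the bounds on the counts, $\sup_{[0,T]}|W^r|$ is tight. Dividing \eqref{eq:Wr} by $r$ therefore gives
\[
\bar U^r(t)=\big(\theta t+\bar Y^r(t)(I-P)\big)(I-Q)^{-1}+o(1).
\]
The paths $\bar Y^r$ are uniformly Lipschitz. Hence $Z^r(0)$, $\bar Y^r$, $\bar U^r$, $\bar\Lambda^r$ and all $S_c^r$, $\bar K_c^r$ and $M_c^r$ converge jointly along a subsequence, with continuous limits, and \eqref{eq:fluidbalance} holds. The four counts at node $i$ converge to $\alpha_it$, $\bar D_i$, $\bar D_i$ and $\bar U_i$. On $[0,T]$, these limits are all smaller than $L-1$ for a deterministic integer $L$.

It remains to verify the martingale statements. Replace $\bar K_c^r$ by $\bar K_c^r\wedge L$ in the definition of $M_c^r$, which does not change the limits on $[0,T]$. The number of variables revealed by a given time is a stopping time for the order of revelation, and each revelation moves only one stream. By optional stopping, the processes
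\[
M_c^r\qquad\text{and}\qquad(M_c^r)^\top M_{c'}^r-1_{\{c=c'\}}(\bar K_c^r\wedge L)\operatorname{Cov}(\zeta_{c,1})
\]
are martingales for the history of the network. The variables $\sup_{[0,L]}|S_c^r|^2$ are uniformly integrable. For the terminal value this follows from the central limit theorem and the convergence of second moments, and Doob's inequality extends it to the supremum. Both martingale properties therefore pass to the limit, for the filtration generated by $W^0(0)$ and the limits of $\bar Y^r$, $\bar U^r$ and the $M_c^r$.
\end{proof}

\begin{lemma}\label{lem:restart}
The networks restarted at arbitrary deterministic times, which may depend on $r$, again satisfy Condition~\ref{c:prim}.
\end{lemma}

\begin{proof}
The independence of the unused variables was noted above, so only the tightness of the residual times needs proof. The expected number of services that start at node $i$ in an interval of length one is at most a constant $C$, uniformly in the interval and in $r$. Splitting according to the start of the current service, we obtain for all $t$ and $a>0$
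\[
\Prob(\rho(t)>a)\le\Prob(\rho(0)>a)+C\sum_{m\ge0}\Prob\big(\eta_{i,1}>\mu_i^r(a+m)\big).
\]
Since $\eta_{i,1}$ is integrable, the right-hand side tends to zero as $a\to\infty$, uniformly in $r$. Residual interarrival times are treated in the same way.
\end{proof}

\end{document}
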